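\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\begin{center}
{\bf\LARGE Identifiability of Smooth Transition ARMA Models without Invertibility}

\vspace{.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The law of a Gaussian linear process does not reveal whether its moving average part is invertible. We show that a smooth transition between regimes removes this ambiguity. For Gaussian multiple regime smooth transition ARMA models, we characterize observational equivalence without assuming invertibility, coprimeness or known orders. A univariate model whose transfer function varies with the regime is identifiable if and only if its moving average polynomials have no common zero off the unit circle. Almost every vector model, fundamental or not, is identifiable up to one orthogonal matrix. A regularized likelihood estimator is strongly consistent. We also identify noninvertible threshold models together with an unknown non-Gaussian error law.
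\end{abstract}

\noindent{\bf Abbreviated title}: Identifiability without invertibility

\section{Introduction}

Three restrictions are traditionally imposed to identify an ARMA model: its two polynomials are coprime, its orders are not both overstated, and its moving average part is invertible. The third has real content, since it asserts that the shocks can be recovered from present and past observations. This can fail in economic models (Lippi and Reichlin, 1994), and in a Gaussian linear model the failure cannot be detected. The established remedy is to assume that the shocks are not Gaussian; see Lii and Rosenblatt (1982), Gospodinov and Ng (2015), and Gouri\'eroux, Monfort and Renne (2020).

Noh and Lee (2015) found that a smooth transition makes the first two restrictions unnecessary in GARCH models. They also identified multiple regime smooth transition autoregressive (STAR) models. Their work raises the question of whether a smooth transition can replace the third restriction too. Their method compares conditional means or variances that are computed recursively from the past, so it presupposes invertibility. The same is true of the necessary and sufficient conditions of Douc, Roueff and Sim (2021) for observation-driven models, and of the least squares theory of Li, Li and Ling (2011) for threshold ARMA models. In nonlinear models the assumption is also hard to verify, because it involves the unknown stationary law (Ling, Tong and Li, 2007; Chan and Tong, 2010).

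This paper answers the question affirmatively. We add moving average terms to the multiple regime STAR model and take the errors to be Gaussian, the case in which the linear theory fails. We determine all parameter values equivalent to a given one, in any dimension. In dimension one, a zero can be reflected through the unit circle only if \emph{all} regimes share it. We then construct a consistent estimator that needs no stability property of the filter.

The closest results that we know are of two kinds. Virolainen (2024) and Duffy and Mavroeidis (2026) identify nonlinear structural vector autoregressions. These have no moving average terms and are invertible by construction. In signal processing, Tong, Xu and Kailath (1994) identify nonminimum phase channels from second moments when the channels have no common zero. There the outputs of all channels are observed together. In our setting only one regime acts at each date, and the process itself selects it.

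Section~\ref{sec2} explains the method on an example. Section~\ref{sec3} states the results, which are proved in the Appendix.

\section{Examples and motivation}\label{sec2}

Let $\{\eps_t\}$ be iid standard normal. The linear models $X_t=\eps_t+2\eps_{t-1}$ and $X_t=2\eps_t+\eps_{t-1}$ have the same law. Now consider
\[
X_t=\eps_t+b(X_{t-1})\eps_{t-1},\qquad b(x)=2+\frac{\beta}{1+e^{-x}},\quad \beta\ge0 .
\]
Solving for $\eps_t$ at least doubles an initial error at each step, so the model is not invertible. Nevertheless, once the observations are given, the equations are linear in the errors. If $\eps_0$ is independent of $X_0$, then $X_t$ is therefore conditionally normal given the observed past (cf.\ Liptser and Shiryaev, 2001). Its conditional variance satisfies
\[
v_t=1+b(X_{t-1})^2(1-v_{t-1}^{-1})\ge4 .
\]
When $\beta=0$, $v_t$ converges to $4$ and is mistaken for an error variance. When $\beta>0$, it keeps fluctuating. Thus the lack of invertibility shows up as conditional heteroscedasticity.

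To use this in general, we replace $b(X_{t-1})$ by $b(y_{t-1})$, where $\by=(y_t)$ is a deterministic sequence. We call the result the \emph{frozen} model. It is linear, with a Gaussian density $g(\bx;\by)$. The density of the original model is only the diagonal $g(\bx;\bx)$. However, the conditional moments involve $\bx$ polynomially and $\by$ through exponentials, so the diagonal determines the whole function. We may then vary the regime at a single date and examine the poles of the second moments.

One difficulty remains. In a stationary solution the presample errors are not independent of the presample observations, and a noninvertible filter need not forget how it was started. We overcome this by proving that the transition forces the state of every stationary solution to have a density.

\section{Identifiability without invertibility}\label{sec3}

\subsection{Multiple regime smooth transition ARMA models}

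Let $G_0=1$ and $G_i(x)=(1+e^{-\gamma_i(x-c_i)})^{-1}$ for $1\le i\le M$, where $\gamma_i>0$ and $c_1<\dots<c_M$. We consider the $\R^k$-valued model
\begin{equation}\label{model}
X_t=\mu(Z_t)+\sum_{j=1}^pA_j(Z_t)X_{t-j}+\sum_{j=0}^qB_j(Z_t)\eps_{t-j},
\end{equation}
where $Z_t$ is the first coordinate of $X_{t-d}$, $1\le d\le p$, and the $\eps_t$ are iid $N(0,I_k)$. Each entry of $\mu$, $A_j$ and $B_j$ is a linear combination of $G_0,\dots,G_M$. For every $x$, the matrix $B_0(x)$ is nonsingular, and it is positive when $k=1$.

The parameter $\theta$ consists of $d$, the pairs $(\gamma_i,c_i)$ and all coefficients. The true value is $\theta^\circ$. Two values may have different $p$, $q$ and $M$; when comparing them, we equalize $p$ and $q$ by adding zero coefficients. A \emph{stationary solution} is a strictly stationary process $\{(X_t,\eps_t)\}$ satisfying (\ref{model}) in which $\eps_t$ is independent of $\{(X_s,\eps_s):s<t\}$. Neither uniqueness nor moments are assumed. Put
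\[
A(x;z)=I-\sum_{j=1}^pA_j(x)z^j,\qquad B(x;z)=\sum_{j=0}^qB_j(x)z^j,\qquad H=A^{-1}B .
\]
Thus $H(x;\cdot)$ is the transfer function of regime $x$. Our nonlinearity condition is the following.

\begin{itemize}
\item[(N)] There is $x^*\in\R$ such that no nonzero $v\in\R^k$ satisfies $v^TA(x^*;z)\,\partial_xH(x^*;z)\equiv0$, and such that the last of the functions $B_0,\dots,B_q$ that does not vanish identically is nonsingular at $x^*$.
\end{itemize}

For $k=1$, by analyticity, (N) says exactly that \emph{$H(x;\cdot)$ depends on $x$}.

Define
\[
\Gamma_h(x,x')=\sum_{j=0}^{q-h}B_{j+h}(x)B_j(x')^T,\qquad h\ge0 .
\]
Let $\Sigma_n(\theta)$ be the symmetric block matrix with blocks $\Gamma_{t-s}(Z_t,Z_s)$, $1\le s\le t\le n$. Let $U_n(\theta)$ stack the vectors $X_t-\mu(Z_t)-\sum_jA_j(Z_t)X_{t-j}$, $1\le t\le n$. We write $f_n(\theta)$ for the $N(0,\Sigma_n(\theta))$ density evaluated at $U_n(\theta)$. This is the exact likelihood given $X_0,\dots,X_{1-p}$ when the presample errors are standard normal and independent of these values.

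\begin{theorem}\label{T1}
Let $\theta^\circ$ satisfy (N), and let $\{X_t\}$ be a stationary solution for $\theta^\circ$. For any $\theta$, the following are equivalent.
\begin{itemize}
\item[(a)] $f_n(\theta)=f_n(\theta^\circ)$ for all $n$ and all values of the data.
\item[(b)] With positive probability, $f_n(\theta)/f_n(\theta^\circ)$ does not converge to $0$.
\item[(c)] $d=d^\circ$, $\mu=\mu^\circ$, $A=A^\circ$, and for all $x,x'\in\R$ and $h\ge1$,
\[
\Gamma_0(x,x)=\Gamma_0^\circ(x,x),\qquad \Gamma_h(x,x')=\Gamma^\circ_h(x,x').
\]
\end{itemize}
They imply the following statement, and are equivalent to it if $\theta$ also satisfies (N).
\begin{itemize}
\item[(d)] The observations of some stationary solution for $\theta$ have the same law as $\{X_t\}$.
\end{itemize}
\end{theorem}

We call $\theta$ \emph{equivalent} to $\theta^\circ$ if (a)--(c) hold. Equality of coefficient functions amounts to equality of parameters once unused $G_i$ are deleted, because logistic functions are linearly independent (Noh and Lee, 2015, Lemma~A.1). In the univariate case the equivalence class is finite and explicit.

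\begin{theorem}\label{T2}
In Theorem~\ref{T1}, let $k=1$. Write $B^\circ(x;z)=D^\circ(z)R(x;z)$, where $D^\circ$ is the greatest common divisor of the polynomials $B^\circ(x;\cdot)$, $x\in\R$, and $D^\circ(0)=1$. Then $\theta$ is equivalent to $\theta^\circ$ if and only if $d=d^\circ$, $\mu=\mu^\circ$, $A=A^\circ$ and
\[
B(x;z)=D(z)R(x;z)
\]
for a real polynomial $D$ with $D(0)>0$ and $|D|=|D^\circ|$ on the unit circle. In particular, all coefficient functions are identifiable if and only if the polynomials $B^\circ(x;\cdot)$ have no common zero off the unit circle.
\end{theorem}

\begin{remark}
The zeros of the individual regimes may lie inside, on or outside the circle, and $A^\circ$ and $B^\circ$ may have common factors. The model of Section~\ref{sec2} is identifiable for every $\beta>0$, however small.
\end{remark}

\begin{remark}
Stationarity need not restrict the moving average part. If $\sup_x\sum_j\|A_j(x)\|<1$, iterating (\ref{model}) from a fixed state gives uniformly bounded moments of every order. The Krylov--Bogolyubov argument then yields a stationary solution, whatever $B$ is.
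\end{remark}

\subsection{Nonfundamental vector models}

For $k\ge2$, replacing $B$ by $BO$ with $O$ orthogonal never changes the law. A Gaussian linear model has the further ambiguity that zeros of $\det B$ can be reflected through the circle. With a smooth transition, typically only $O$ remains. Write $B(x;z)=\sum_{i=0}^MG_i(x)B^{(i)}(z)$.

\begin{theorem}\label{T3}
In Theorem~\ref{T1}, suppose that
\begin{itemize}
\item[(i)] there are no $z\in\C$ and nonzero $v\in\C^k$ with $B^\circ(x;z)v=0$ for all $x$;
\item[(ii)] $B^{\circ(0)}(1)$ is nonsingular, and for $1\le i\le M^\circ$ the matrix $B^{\circ(0)}(1)^{-1}B^{\circ(i)}(1)$ has no eigenvector $v\in\C^k$ with $v^Tv=0$;
\item[(iii)] the $\gamma_i^\circ$ are linearly independent over $\mathbb{Q}$, which is automatic when $M^\circ=1$.
\end{itemize}
Then $\theta$ is equivalent to $\theta^\circ$ if and only if $d=d^\circ$, $\mu=\mu^\circ$, $A=A^\circ$ and $B=B^\circ O$ for a constant orthogonal matrix $O$.
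\end{theorem}

\begin{remark}
For given orders and $M^\circ\ge1$, conditions (N) and (i)--(iii) hold outside a countable union of proper analytic sets. They therefore hold for Lebesgue almost every parameter.
\end{remark}

\subsection{Consistent estimation}

Fix fitted orders $p,q,M$, possibly larger than the true ones. Let $\Theta$ be a compact set of parameters such that $B_0(x)B_0(x)^T\ge\kappa I$ for all $\theta\in\Theta$ and $x\in\R$, where $\kappa>0$. It may contain linear, nonstationary and noninvertible models. Let $\hat\theta_n$ minimize over $\Theta$ the criterion
\[
\cL_n(\theta)=\log\det\{\Sigma_n(\theta)+n^{-1}I\}+U_n(\theta)^T\{\Sigma_n(\theta)+n^{-1}I\}^{-1}U_n(\theta).
\]
Since $\Sigma_n$ is banded, one evaluation takes $O(n)$ operations.

\begin{theorem}\label{T4}
Let $\theta^\circ\in\Theta$ satisfy (N). Let $\{X_t\}$ be an ergodic stationary solution for $\theta^\circ$ with $E|X_0|^s<\infty$ for some $s>0$. Then, almost surely, every limit point of $\{\hat\theta_n\}$ is equivalent to $\theta^\circ$.
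\end{theorem}

\begin{remark}
In the identifiable case of Theorem~\ref{T2}, the estimated delay is eventually correct and the fitted coefficient functions converge uniformly to the true ones. The term $n^{-1}I$ controls the small eigenvalues of $\Sigma_n$. We make no claim about the estimator without this term, or about rates.
\end{remark}

\subsection{Threshold ARMA models with unknown error law}

Now let $k=1$ and replace $G_i(x)$ by the indicator of $\{x>c_i\}$. Then Theorem~\ref{T2} becomes false. Indeed, let $s(x)=1$ for $x>0$ and $s(x)=-1$ otherwise. The Gaussian models
\[
X_t=\eps_t+2s(X_{t-1})\eps_{t-1},\qquad X_t=2\eps_t+s(X_{t-1})\eps_{t-1}
\]
have the same $\Sigma_n$, although $1+2z$ and $1-2z$ have no common zero.

For non-Gaussian errors there are no such exceptions. We allow any error law whose characteristic function satisfies
\begin{equation}\label{decay}
|\varphi(u)|\le Ce^{-\kappa|u|}\quad\text{for some }C,\kappa>0 .
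\end{equation}
Examples are the Student, Cauchy and logistic laws and finite normal mixtures.

\begin{theorem}\label{T5}
Consider two threshold models with parameters $\theta^\circ,\theta$ and errors $\eps_t^\circ,\eps_t$ satisfying (\ref{decay}). Suppose that $\eps_t^\circ$ is not Gaussian and that $H^\circ(x;\cdot)$ depends on $x$. If the two models have stationary solutions whose observations have the same law, then $d=d^\circ$, $A=A^\circ$, and for some $\sigma>0$ and $m\in\R$,
\[
B=\sigma B^\circ,\qquad \mu(x)=\mu^\circ(x)+mB^\circ(x;1),\qquad \eps_t\overset{d}{=}(\eps_t^\circ-m)/\sigma .
\]
\end{theorem}

\begin{remark}
Only the location and scale of the errors remain undetermined. The combination of a smooth transition with a non-Gaussian error law is not covered by our results.
\end{remark}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
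\renewcommand{\thelemma}{A.\arabic{lemma}}

We first fix notation. Let $W_t=(X_t,\dots,X_{t-p+1})$ and $\xi_t=(\eps_t,\dots,\eps_{t-q+1})$. Start (\ref{model}) from $W_0=w$ and $\xi_0\sim\nu$, with $\xi_0$ independent of the later errors. We denote the resulting law of $(X_t)_{t\ge1}$ by $Q_\theta(w,\nu)$.

For a real sequence $\by=(y_s)_{s\ge1}$, the \emph{frozen model} has the same start, but $Z_t$ is replaced by $z_t=y_{t-d}$ for $t>d$. For $t\le d$, $z_t=Z_t$ is determined by $w$. Let $g_n(\bx;\by)$ be the frozen density of $(X_1,\dots,X_n)$, and let $\bx^{(1)}$ be the sequence of first coordinates of $\bx$.

For fixed $\xi_0$, the map from errors to observations is block triangular in both models. At $\by=\bx^{(1)}$, the two inverse maps have the same value and the same Jacobian determinant $\prod_t\det B_0(z_t)^{-1}$. Hence
\begin{equation}\label{diag}
Q_\theta(w,\nu)\text{ has the finite-dimensional densities }g_n(\bx;\bx^{(1)}).
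\end{equation}
For the same reason, the conditional law of $\xi_n$ given the observations $\bx$ is that of the frozen model with $\by=\bx^{(1)}$.

When the errors and $\nu$ are standard normal, the density in (\ref{diag}) is $f_n(\theta)$. The conditional law of $\xi_n$ is then $N(a_n,\Pi_n)$ with $0\le\Pi_n\le I$, and the conditional law of the future is
\begin{equation}\label{pred}
Q_\theta\big(W_n,N(a_n,\Pi_n)\big).
\end{equation}
We write $P$ for the stationary law of $(X_t)_{t>-p}$. We write $Q_\theta$ for its law under $\theta$ when $W_0$ is distributed as under $P$ and $\xi_0$ is standard normal and independent of $W_0$.

Finally, under (N), let a dot denote $\partial_x$ at $x^*$, and expand
\begin{equation}\label{N}
A\dot H=\dot B-\dot AH=\sum_{j\ge0}N_jz^j .
\end{equation}
By (N), the matrix $(N_0,\dots,N_\ell)$ has rank $k$ for some $\ell$.

\medskip
\textbf{Proof of Theorem~\ref{T1}.} By Lemma~\ref{dens} below, $P\ll Q_{\theta^\circ}$. The likelihood ratio converges $Q_{\theta^\circ}$-a.s.\ to the density of the absolutely continuous part of $Q_\theta$. Thus (b) says that $P$ and $Q_\theta$ are not mutually singular. Clearly (c) implies (a), and (a) implies (b). If (d) holds and $\theta$ satisfies (N), then Lemma~\ref{dens} gives $P\ll Q_\theta$, and so (b) holds. The remaining implications take three steps.

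\emph{Step 1. Condition (b) implies that}
\begin{equation}\label{key}
Q_\theta(w,\nu)=Q_{\theta^\circ}(w,\nu^\circ)\quad\text{for some $w$ and some Gaussian laws }\nu,\nu^\circ,
\end{equation}
\emph{which may be degenerate.}

By (b), there is a probability $P_1$ that is absolutely continuous with respect to $P$, $Q_\theta$ and $Q_{\theta^\circ}$. The theorem of Blackwell and Dubins (1962) states that if $P_1\ll Q$, then their conditional laws of the future given the first $n$ coordinates approach each other in total variation, $P_1$-a.s. Applying it twice, we see that the laws (\ref{pred}) for $\theta$ and $\theta^\circ$ approach each other $P_1$-a.s.

Under $Q_\theta$ we have $E|a_n|^2\le kq$, and likewise for $a_n^\circ$ under $Q_{\theta^\circ}$. Under $P$, $W_n$ is stationary. By absolute continuity, $|W_n|+|a_n|+|a_n^\circ|$ is bounded in $P_1$-probability, so its lower limit is finite $P_1$-a.s. Fix a path with both properties, and a subsequence along which $(W_n,a_n,\Pi_n,a_n^\circ,\Pi_n^\circ)$ converges. The observations are continuous functions of the initial state and the errors, so $Q_\theta(w,\nu)$ is weakly continuous in $(w,\nu)$. This gives (\ref{key}).

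\emph{Step 2. Relation (\ref{key}) implies (c).}

By Lemma~\ref{sep} below, the two frozen models have the same law for every $\by$. In either frozen model, fix $r>d$ and the regimes before $r$. As a function of $z_r=x$,
\[
X_r=\sum_{i=0}^MG_i(x)\Delta_i,
\]
where the random vectors $\Delta_i$ do not depend on $x$. Put $\Omega_i=E\Delta_i\Delta_i^T$. For $i\ge1$, the meromorphic function $G_i$ has simple poles with residue $1/\gamma_i$, all on the line $\mathrm{Re}\,x=c_i$. These lines are distinct. For $\rho\in\C$, let $\Lambda(\rho)$ be the coefficient of $(x-\rho)^{-2}$ in the Laurent expansion at $\rho$ of $x\mapsto EX_rX_r^T$. Then $\Lambda(\rho)=\gamma_i^{-2}\Omega_i$ at the poles of $G_i$, and $\Lambda(\rho)=0$ elsewhere.

In the true model, take $r>d^\circ+\ell$ and $z_t=x^*$ for $d^\circ<t<r$. By (\ref{N}), the coefficient of $\eps_{r-j}$ in $\dot X_r=\sum_{i\ge1}\dot G_i\Delta_i$ is $N_j$, for $0\le j\le\ell$. Hence $v^T\dot X_r$ has positive variance for every $v\ne0$, and therefore
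\begin{equation}\label{pos}
\sum_{i\ge1}\Omega_i^\circ\ \text{ is positive definite.}
\end{equation}
In particular, $EX_rX_r^T$ depends on $y_{r-d^\circ}$. This rules out $d>d^\circ$.

Suppose that $d<d^\circ$. Then, for every $r>d$ and every choice of earlier regimes, $EX_rX_r^T$ does not depend on $y_{r-d}$. In the model $\theta$, this forces $\Omega_i=0$, and so $\Delta_i=0$ a.s., for all $i\ge1$. Changing a regime then changes neither the current observation nor any later one. So the frozen law does not depend on $\by$ at all, a contradiction. Thus $d=d^\circ$.

Return to the choice that gave (\ref{pos}), and set $z_t=x'$ for all $t>r$. Write $A(x';z)^{-1}=\sum_j\Phi_jz^j$. Then $X_{r+j}-\Phi_jX_r$ does not depend on $z_r$. Its product moment with $X_r$ has only simple poles. Consequently the coefficient of $(x-\rho)^{-2}$ in $EX_{r+j}X_r^T$ is $\Phi_j\Lambda(\rho)$. Both models have the same second moments, so
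\[
(\Phi_j-\Phi_j^\circ)\Lambda(\rho)=0\quad\text{for all $j$ and }\rho .
\]
By (\ref{pos}), $\Phi_j=\Phi_j^\circ$. Since $x'$ is arbitrary, $A=A^\circ$.

It follows that the variables
\[
X_t-\sum_jA_j(z_t)X_{t-j}=\mu(z_t)+\sum_jB_j(z_t)\eps_{t-j},\qquad t>\max(d,q),
\]
have the same joint law in both frozen models, for all choices of the $z_t$. Their means and covariances give the rest of (c).

\emph{Step 3. Condition (a) implies (d).}

Under (a), $P\ll Q_\theta$. Let $\zeta=dP/dQ_\theta$. Extend $Q_\theta$ to the joint law of observations and errors, and put $\tilde P=\zeta\cdot Q_\theta$. Under $\tilde P$, equation (\ref{model}) holds with parameter $\theta$, and the observations have law $P$.

The martingale $\zeta_t=E_{Q_\theta}(\zeta\mid X_s,\,s\le t)$ converges to $\zeta$ in $L^1$. Under $\zeta_t\cdot Q_\theta$, the errors after time $t$ are iid standard normal and independent of all variables up to time $t$. So $\tilde P$ has this property up to a total variation error that vanishes as $t\to\infty$. The Ces\`aro averages of the time shifts of $\tilde P$ are therefore tight. Any weak limit is stationary, has the required independence, satisfies (\ref{model}) by continuity, and has observation law $P$. Its extension to $t\in\mathbb{Z}$ proves (d). \hfill$\square$

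\medskip
\textbf{Proof of Theorem~\ref{T2}.} In any dimension, the conditions on $\Gamma_h$ in (c) say that
\begin{equation}\label{C}
B(x;z)B(x';z^{-1})^T=B^\circ(x;z)B^\circ(x';z^{-1})^T+C(x,x'),\qquad C(x,x)=0,
\end{equation}
where $C=\Gamma_0-\Gamma_0^\circ$ does not depend on $z$.

Let $k=1$. Taking $x=x'$ gives $|B(x;z)|=|B^\circ(x;z)|$ on the unit circle. So the two Laurent polynomials in (\ref{C}) have the same modulus there, and they differ only in their constant terms. Parseval's identity gives $\Gamma_0(x,x')^2=\Gamma_0^\circ(x,x')^2$. Both $\Gamma_0$ and $\Gamma_0^\circ$ are real analytic on $\R^2$ and positive on the diagonal. Hence $C\equiv0$.

Now (\ref{C}) shows that $b(z)=B(x;z)/B^\circ(x;z)$ does not depend on $x$. Put $D=bD^\circ$, so that $B=DR$. The polynomials $R(x;\cdot)$ have no common zero, so $D$ is a polynomial. Also $D(0)>0$, and $|D|=|D^\circ|$ on the circle. Conversely, every such $D$ gives (\ref{C}) with $C=0$.

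The identity $D(z)D(z^{-1})=D^\circ(z)D^\circ(z^{-1})$ shows that the zeros of $D$ arise from those of $D^\circ$ by replacing some of them with their reciprocals. If all zeros of $D^\circ$ lie on the circle, then $D=D^\circ$. Otherwise, reflecting one real zero or one conjugate pair off the circle, and rescaling, gives an admissible $D\ne D^\circ$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{T3}.} Sufficiency is clear, so assume (c). The function $\mathrm{tr}\,\Gamma_0(x,x)$ has double poles exactly at the poles of those $G_i$ that occur in $B$. These poles determine the pairs $(\gamma_i,c_i)$. We may therefore expand both $B$ and $B^\circ$ in the true logistic functions. By (\ref{C}) and linear independence, the matrices
\[
C_{ij}=B^{(i)}(z)B^{(j)}(z^{-1})^T-B^{\circ(i)}(z)B^{\circ(j)}(z^{-1})^T
\]
are constant, with $C_{ji}=C_{ij}^T$ and $\sum_{i,j}C_{ij}G_i(x)G_j(x)\equiv0$. By (iii), the functions $e^{-\gamma_i^\circ x}$ are algebraically independent, and so are the $G_i$, $i\ge1$. Hence $C_{ii}=0$ and every $C_{ij}$ is skew-symmetric.

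Put $K=B^{\circ(0)}(1)$. Since $C_{00}=0$, we have $B^{(0)}(1)=KO$ with $O$ orthogonal. Replacing $B$ by $BO^T$, we may assume $O=I$. Fix $i\ge1$, and let $T=K^{-1}B^{\circ(i)}(1)$ and $J=K^{-1}C_{i0}(K^{-1})^T$. Then $J$ is skew-symmetric and $K^{-1}B^{(i)}(1)=T+J$. The relation $C_{ii}=0$ becomes
\begin{equation}\label{ric}
JT^T-TJ-J^2=0 .
\end{equation}
Thus $T$ leaves the complex range of $J$ invariant. If $J\ne0$, there is $v=Ju\ne0$ with $Tv=\lambda v$. Multiplying (\ref{ric}) by $u^T$ and $u$ gives $v^Tv=2\lambda u^Tv=2\lambda u^TJu=0$, contrary to (ii). So $J=0$. Hence $B^{(i)}(1)=B^{\circ(i)}(1)$ for all $i$, and every $C_{ij}$ vanishes.

Let $S(z)$ and $S^\circ(z)$ stack the matrices $B^{(i)}(z)$ and $B^{\circ(i)}(z)$. We have shown that $S(z)S(z^{-1})^T=S^\circ(z)S^\circ(z^{-1})^T$. By (i) and the Smith normal form, $S^\circ$ has a polynomial left inverse $S^-$. The polynomial matrix $V=S^-S$ satisfies
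\[
V(z)V(z^{-1})^T=I,\qquad S(z)V(z^{-1})^T=S^\circ(z).
\]
So $S=S^\circ V$, and $\det V$ is a monomial. Since $B_0(x)=B_0^\circ(x)V(0)$ is nonsingular, $\det V$ is constant. Therefore $V(z^{-1})^T=V(z)^{-1}$ is a polynomial in $z$. Hence $V$ is constant and orthogonal. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{T4}.} It suffices to prove (\ref{key}) for every limit point, since Step~2 above then applies. Let $\cL_n^\circ$ be the criterion at $\theta^\circ$ without the term $n^{-1}I$. All asymptotic statements hold almost surely.

\emph{Bounds on the criterion.} The frozen model gives $\Sigma_n=\mathbf{B}\mathbf{B}^T$, where $\mathbf{B}$ is the matrix that maps $(\eps_{1-q},\dots,\eps_n)$ to the moving averages. Its last $kn$ columns form a block triangular matrix with diagonal blocks $B_0(Z_t)$. Hence $\det\Sigma_n(\theta)\ge\kappa^{kn}$ on $\Theta$. At $\theta^\circ$ we also have $U_n^T\Sigma_n^{-1}U_n\le\sum_{t=1-q}^n|\eps_t|^2$. As the entries of $\Sigma_n$ are bounded, $\cL_n^\circ=O(n)$.

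For $\delta\ge0$, the sequence $\log\det\{\Sigma_n(\theta^\circ)+\delta I\}$ is subadditive, by Fischer's determinant inequality. By the subadditive ergodic theorem (Kingman, 1968), after division by $n$ it converges to
\[
\lambda(\delta)=\inf_m m^{-1}E\log\det\{\Sigma_m(\theta^\circ)+\delta I\}.
\]
Interchanging two infima shows that $\lambda(\delta)\downarrow\lambda(0)$ as $\delta\downarrow0$. Regularization decreases the quadratic form, so $\cL_n(\theta^\circ)\le\cL_n^\circ+o(n)$.

The moment condition implies that $\max_{t\le n}|X_t|$ is eventually bounded by a fixed power of $n$. Also $\|(\Sigma_n+n^{-1}I)^{-1}\|\le n$ for all values of the coefficients. For each $d$, the gradient of $\cL_n$ on a ball containing $\Theta$ is therefore eventually bounded by a fixed power of $n$. So there are deterministic nets $\Theta_n\subset\Theta$ of polynomial size, and points $\tilde\theta_n\in\Theta_n$ with $\tilde\theta_n-\hat\theta_n\to0$, such that
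\begin{equation}\label{near}
\cL_n(\tilde\theta_n)\le\cL_n^\circ+o(n).
\end{equation}

\emph{Comparison of predictions.} Add independent $N(0,n^{-1}I)$ terms to the right side of (\ref{model}), and start with standard normal presample errors. This perturbed model has density $(2\pi)^{-kn/2}e^{-\cL_n(\theta)/2}$, and (\ref{diag}) and (\ref{pred}) apply to it as well. Let $\rho_{t,m}(\theta)\in(0,1]$ be the Hellinger affinity between its conditional law of $(X_{t+1},\dots,X_{t+m})$ given the observed past and the corresponding conditional law under $Q_{\theta^\circ}$.

We use a conditional version of the bound of Barron and Cover (1991). Fix $m$. Divide $\{1,\dots,n\}$ into consecutive blocks of length $m$, with a shorter block allowed at either end. There are $m$ such partitions. For each partition and each fixed $\theta$, successive conditioning shows that
\[
e^{\{\cL_n^\circ-\cL_n(\theta)\}/4}\Big/\prod_{\text{blocks}}\rho_{\text{block}}(\theta)
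\]
has mean one under $Q_{\theta^\circ}$. By Markov's inequality and the Borel--Cantelli lemma, these variables are eventually bounded by a power of $n$, simultaneously for all $\theta\in\Theta_n$. This also holds $P$-a.s., by Lemma~\ref{dens}. Using (\ref{near}) and $1-\rho\le-\log\rho$, and summing over the partitions, we obtain
\begin{equation}\label{hell}
\sum_{t=0}^{n-m}\{1-\rho_{t,m}(\tilde\theta_n)\}=o(n)\quad\text{for every }m .
\end{equation}

\emph{Passage to the limit.} Let $\eta_t$ be the standardized one-step prediction errors of the perturbed model at $\tilde\theta_n$, and let $a_t$ be its conditional mean of $\xi_t$. In the frozen model, $\xi_t$ is standard normal and independent of $\eta_s$ for $s\le t-q$. The cross covariance of two standard normal vectors has norm at most one. Hence $|a_t|^2\le\sum_{t-q<s\le t}|\eta_s|^2$.

The sum $\sum_{t\le n}|\eta_t|^2$ is the quadratic form in $\cL_n(\tilde\theta_n)$. It is $O(n)$, by (\ref{near}) and the lower bound on the determinant. Thus $\sum_{t\le n}|a_t|^2=O(n)$, and similarly $\sum_{t\le n}|a_t^\circ|^2=O(n)$. Together with the ergodic theorem, this gives a finite $C$ such that, for all large $n$, at least half of the dates $t\le n$ satisfy $|W_t|+|a_t|+|a_t^\circ|\le C$.

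By (\ref{hell}) and a diagonal argument, we can choose such dates $t_n$ with $\rho_{t_n,m}(\tilde\theta_n)\to1$ for every $m$. Given a limit point $\theta$ of $\{\hat\theta_n\}$, take a subsequence along which $\tilde\theta_n\to\theta$ and $(W_t,a_t,\Pi_t,a^\circ_t,\Pi_t^\circ)$ at $t=t_n$ converges. The perturbation vanishes in the limit, so weak continuity gives (\ref{key}). \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{T5}.} Conditioning on a suitable value $W_0=w$ gives $Q_\theta(w,\nu)=Q_{\theta^\circ}(w,\nu^\circ)$ for some laws $\nu$ and $\nu^\circ$. The thresholds of the two models divide $\R^n$ into boxes with nonempty interior. By (\ref{diag}), $g_n(\cdot\,;\by)=g_n^\circ(\cdot\,;\by)$ almost everywhere on the box containing $\by$. By (\ref{decay}), both densities have exponentially decreasing Fourier transforms, so they are real analytic. Hence the frozen laws agree for every $\by$.

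The frozen observations are a constant vector plus $K\xi_0+\sum_{s=1}^n\Psi_s\eps_s$. The first nonzero entry of $\Psi_s\in\R^n$ is $B_0(z_s)>0$, in position $s$. After position $q$, a vector in the range of $K$ follows the homogeneous autoregression. It therefore vanishes if its first $q$ entries do. Put $\psi=\log\varphi$ near $0$. For small $u\in\R^n$,
\begin{equation}\label{cf}
\sum_s\psi^\circ(u^T\Psi_s^\circ)+\chi^\circ(K^{\circ T}u)=\sum_s\psi(u^T\Psi_s)+\chi(K^Tu)+\mathrm{i}\,b^Tu
\end{equation}
for some functions $\chi,\chi^\circ$ and some vector $b$.

We apply the finite difference argument of Darmois and Skitovich (see Kagan, Linnik and Rao, 1973). By the theorem of Marcinkiewicz (1939), a nondegenerate law whose log characteristic function is a polynomial near $0$ is Gaussian. So $\psi^\circ$ is not a polynomial near $0$.

Fix $q<s\le n$. The vector $\Psi_s^\circ$ lies neither in the range of $K$ or $K^\circ$, nor on the line through any $\Psi_t$ or $\Psi_t^\circ$ with $t\ne s$. For each of these subspaces, choose $h$ orthogonal to it with $h^T\Psi_s^\circ=1$, and difference (\ref{cf}) with a small step $\tau h$. This removes all terms except the two with index $s$.

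If $\Psi_s$ were not proportional to $\Psi_s^\circ$, its term could be removed in the same way. All small differences of some order of $\psi^\circ$ would then vanish near $0$, making it a polynomial there. Hence $\Psi_s=\sigma\Psi_s^\circ$ with $\sigma>0$, and $\psi^\circ(v)-\psi(\sigma v)$ is a polynomial near $0$.

If two different values of $\sigma$ occurred as $s$, $n$ and $\by$ vary, then $\pi(v)=\psi^\circ(v)-\psi^\circ(\varrho v)$ would be a polynomial near $0$ for some $0<\varrho<1$. Since $\pi(0)=0$, so would $\psi^\circ(v)=\sum_{j\ge0}\pi(\varrho^jv)$. Thus $\sigma$ is constant, and after rescaling $\eps_t$ we may assume $\sigma=1$.

The responses to $\eps_s$, $s>q$, now agree in the two models for all $\by$. Taking $\by$ constant gives $H=H^\circ$. Next, take $\by\equiv x$ and change only $y_{t-d}$ to $x'$. For $t-j>\max(p,q)$, the response of $X_t$ to $\eps_{t-j}$ in the model $\theta$ changes by the coefficient of $z^j$ in
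\begin{equation}\label{resp}
B(x';z)-A(x';z)H(x;z)=A(x';z)\{H(x';z)-H(x;z)\}.
\end{equation}
For each $x'$, some $x$ makes this nonzero. Taking $t$ large shows that $d^\circ\le d$, and by symmetry $d=d^\circ$. Comparing (\ref{resp}) in the two models gives $A=A^\circ$, and then $B=AH=B^\circ$.

It remains to identify $\mu$ and the error law. Take $\by\equiv x$ and apply the common autoregressive filter. For every finitely supported real sequence $(u_t)$, with $v_s=\sum_jB_j(x)u_{s+j}$, we obtain
\begin{equation}\label{prod}
e^{\mathrm{i}\mu(x)\sum u_t}\prod_s\varphi(v_s)=e^{\mathrm{i}\mu^\circ(x)\sum u_t}\prod_s\varphi^\circ(v_s).
\end{equation}
Since $B(x;\cdot)\ne0$ almost everywhere on the circle, these sequences $(v_s)$ are dense in $\ell^2(\mathbb{Z})$. So we can choose one with $v_0=1$ and $\sum_{s\ne0}v_s^2$ arbitrarily small. In particular, $\sum_sv_s^l\ne0$ for all $l\ge2$.

Replace $u$ by $\tau u$ in (\ref{prod}) and compare powers of $\tau$ in the logarithms. The polynomial $\psi^\circ-\psi$ must be linear, say $\mathrm{i}mv$, and $m$ is real by Hermitian symmetry. After shifting $\eps_t$ by $m$ and adjusting $\mu$, we have $\varphi=\varphi^\circ\ne0$ near $0$. Then (\ref{prod}) gives $\mu=\mu^\circ$. Finally, for arbitrary $\tau$, choose $(v_s)$ so that all $\tau v_s$ with $s\ne0$ lie in this neighborhood. Then (\ref{prod}) gives $\varphi(\tau)=\varphi^\circ(\tau)$. \hfill$\square$

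\medskip
The two lemmas concern the Gaussian smooth transition model. Both rest on the following fact. Let $\mathcal{E}$ be the ring of quotients of finite sums $\sum_\lambda b_\lambda e^{\lambda^T\by}$, $\by\in\R^n$, whose denominators have no real zero. It contains every $G_i(y_s)$ and is closed under differentiation. If $r(\bx,\by)$ is a polynomial in $\bx\in\R^{kn}$ with coefficients in $\mathcal{E}$, then
\begin{equation}\label{T}
r(\bx,\bx^{(1)})\equiv0\quad\text{implies}\quad r(\bx,\by)\equiv0 .
\end{equation}
To see this, clear denominators and use the linear independence of the functions $\bx^\alpha e^{\lambda^T\bx}$.

\begin{lemma}\label{sep}
If (\ref{key}) holds, then the two frozen models have the same law for every $\by$.
\end{lemma}

\textbf{Proof.} Each frozen vector $(X_1,\dots,X_n)$ is Gaussian. Its mean and covariance have entries in $\mathcal{E}$, and its covariance is nonsingular for every real $\by$. Given the earlier observations, $X_n$ is therefore normal with a covariance $v_n(\by)$ whose entries lie in $\mathcal{E}$, and a mean $m_n(\bx,\by)$ that is affine in $\bx$ with coefficients in $\mathcal{E}$. Neither involves $y_n$, since $d\ge1$.

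By (\ref{diag}), $m_n(\bx,\bx^{(1)})$ and $v_n(\bx^{(1)})$ are the conditional moments under $Q_\theta(w,\nu)$. They agree in the two models almost everywhere, and hence everywhere by continuity. By (\ref{T}), $m_n=m_n^\circ$ and $v_n=v_n^\circ$ for all $(\bx,\by)$. These functions determine the frozen laws. \hfill$\square$

\begin{lemma}\label{dens}
Let $\theta$ satisfy (N), and let $P$ be the observation law of any stationary solution for $\theta$. Then $P\ll Q_\theta$.
\end{lemma}

\textbf{Proof.} Delete the trailing $B_j$ that vanish identically; this does not change $Q_\theta$. If now $q=0$, then $P=Q_\theta$. So let $q\ge1$. It suffices to show that $(W_0,\xi_0)$ has a Lebesgue density. Its law is then absolutely continuous with respect to the product of the law of $W_0$ and $N(0,I)$, and the later errors are independent of it.

Fix any initial state $(w,\xi)$. Solve the frozen equations for the errors $e_t(\bx,\by)$, and let $\xi_n(\bx,\by)$ collect the last $q$ of them. This vector is affine in $\bx$ with coefficients in $\mathcal{E}$. In the original model, $\xi_n=\xi_n(\bx,\bx^{(1)})$. Its derivative with respect to the first coordinate $x_s^{(1)}$ of $x_s$ is the value at $\by=\bx^{(1)}$ of
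\[
J_s(\bx,\by)=\frac{\partial\xi_n}{\partial x_s^{(1)}}+\frac{\partial\xi_n}{\partial y_s}.
\]
The first term does not depend on $\bx$. At $\by\equiv x^*$, with $t=s+d$, the second term equals $-F^{n-t}\Upsilon V_t$, where
\[
V_t=\dot\mu+\sum_{j\ge1}\dot A_jx_{t-j}+\sum_{j\ge0}\dot B_je_{t-j}.
\]
Here $F$ is the block companion matrix with first block row $-B_0^{-1}(B_1,\dots,B_q)$, and $\Upsilon$ stacks $B_0^{-1},0,\dots,0$, all evaluated at $x^*$. By (N), $F$ is nonsingular. The matrix $(\Upsilon,F\Upsilon,\dots,F^{q-1}\Upsilon)$ is block triangular and nonsingular. So the ranges of $F^{-t}\Upsilon$ for any $q$ consecutive values of $t$ span $\R^{kq}$.

Let $\bar e_t$ and $\bar V_t$ be the linear parts in $\bx$ of $e_t$ and $V_t$. The map $\bx\mapsto(\bar e_t)$ is a bijection, so the $\bar e_t$ may be chosen freely. Take $\bar e_t=0$ for $t\le d$. Then (\ref{N}) gives $\bar V_t=\sum_jN_j\bar e_{t-j}$. Whatever the earlier values are, $\bar V_t$ can thus be given any value in $\R^k$ by choosing $\bar e_{t-\ell},\dots,\bar e_t$.

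Starting from $t_0=d$, we choose dates $t_1<\dots<t_{kq}$ inductively. Among the $q$ dates following $t_{i-1}+\ell$, there is a date $t_i$ such that the range of $F^{-t_i}\Upsilon$ is not contained in the span of the vectors $F^{-t_j}\Upsilon\bar V_{t_j}$, $j<i$. Choose $\bar e_t$ for $t_{i-1}<t\le t_i$ so that $F^{-t_i}\Upsilon\bar V_{t_i}$ lies outside this span. This does not change the earlier $\bar V_{t_j}$. Put $n=t_{kq}+p$, which does not depend on the initial state, and
\[
r(\bx,\by)=\det(J_{t_1-d},\dots,J_{t_{kq}-d}).
\]
This is a polynomial in $\bx$ with coefficients in $\mathcal{E}$. By construction, its homogeneous part of degree $kq$ is nonzero at $\by\equiv x^*$. By (\ref{T}), the analytic function $r(\bx,\bx^{(1)})$ is not identically zero, so it is nonzero almost everywhere.

The coordinates with indices $t_i-d$ do not belong to $W_n$. Hence the map $\bx\mapsto(W_n,\xi_n)$ has a surjective derivative almost everywhere. Given the initial state, $(X_1,\dots,X_n)$ has a density, and therefore so does $(W_n,\xi_n)$. Integrating over the initial state and using stationarity completes the proof. \hfill$\square$

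\begin{remark}
The use of the complex poles of a sigmoid for identification comes from neural network theory; see Albertini, Sontag and Maillot (1993). Implication (\ref{T}) plays a role like that of Lemma~A.1 of Noh and Lee (2015), which separates affine factors from logistic ones.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Albertini, F., Sontag, E. D. and Maillot, V. (1993). Uniqueness of weights for neural networks. In \emph{Artificial Neural Networks for Speech and Vision}. Chapman and Hall.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33, 882--886.
\item Chan, K. S. and Tong, H. (2010). A note on the invertibility of nonlinear ARMA models. \emph{J. Statist. Plann. Inference} 140, 3709--3714.
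\item Douc, R., Roueff, F. and Sim, T. (2021). Necessary and sufficient conditions for the identifiability of observation-driven models. \emph{J. Time Series Anal.} 42, 140--160.
\item Duffy, J. A. and Mavroeidis, S. (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.
\item Gospodinov, N. and Ng, S. (2015). Minimum distance estimation of possibly noninvertible moving average models. \emph{J. Bus. Econom. Statist.} 33, 403--417.
\item Gouri\'eroux, C., Monfort, A. and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Rev. Econom. Stud.} 87, 1915--1953.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. \emph{J. Roy. Statist. Soc. B} 30, 499--510.
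\item Li, D., Li, W. K. and Ling, S. (2011). On the least squares estimation of threshold autoregressive and moving-average models. \emph{Stat. Interface} 4, 183--196.
\item Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. \emph{Ann. Statist.} 10, 1195--1208.
\item Ling, S., Tong, H. and Li, D. (2007). Ergodicity and invertibility of threshold moving-average models. \emph{Bernoulli} 13, 161--168.
\item Lippi, M. and Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. \emph{J. Econometrics} 63, 307--325.
\item Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes II}, 2nd ed. Springer.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.
\item Noh, J. and Lee, S. (2015). On the identifiability conditions in some nonlinear time series models. arXiv:1312.7375, revised version.
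\item Tong, L., Xu, G. and Kailath, T. (1994). Blind identification and equalization based on second-order statistics: a time domain approach. \emph{IEEE Trans. Inform. Theory} 40, 340--349.
\item Virolainen, S. (2024). Identification by non-Gaussianity in structural threshold and smooth transition vector autoregressive models. arXiv:2404.19707.
\end{list}

\end{document}
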